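# Asymptotically Optimal Preconditioning for Krylov Subspace Estimation of Power-Law Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov subspace estimation approximates the error variances of a linear least-squares estimate by conditioning on $k$ linear functionals of the data, one per iteration. Schneider and Willsky proposed a preconditioner built from the eigenvectors of the prior and geometrically decaying weights. They observed nearly optimal performance but had no theory for it. This paper analyzes such preconditioners, with weights $\exp(-bj^\beta)$, $0<\beta\le1$, multiplied by bounded random factors, for white noise and in exact arithmetic. A convergence bound is proved for every measurement matrix, with no assumption on eigenvalue gaps.

The main result concerns an isotropic stationary field with a power-law spectrum on a fine grid on the $d$-dimensional torus. The field is measured throughout a regular proper subregion, and the noise variance is bounded and at least a negative power of $k$. The expected excess in the summed error variances over the region, divided by the least excess attainable with any $k$ functionals, tends to one if and only if $\beta<1/d$. Geometric decay therefore misses the optimum by a constant factor in every dimension. If the noise variance is large compared with $1/k$, the same statements hold for the whole field, unmeasured locations included. For the whole field, the unpreconditioned algorithm can lose a factor of order at least $k^2$.

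**Key words.** Krylov subspaces, error variances, preconditioning, random fields, band-limited functions

**AMS subject classifications.** 65F08, 65F10, 62M40, 93E10

## 1. Introduction.

Consider estimating an $l$-dimensional zero-mean random vector $x$, with covariance $\Lambda_x$, from an $m$-dimensional vector of data $y$. The data are the sum of a signal $z=Cx$ and white noise of variance $\sigma^2>0$ that is uncorrelated with $x$. Units are chosen so that $\|C\|\le1$. The covariances of the signal and the data are

$$\Lambda_z=C\Lambda_xC^T,\qquad \Lambda_y=\Lambda_z+\sigma^2I,$$

and the linear least-squares estimate has error covariance

$$\Lambda_{e_x}=\Lambda_x-\Lambda_xC^T\Lambda_y^{-1}C\Lambda_x. \tag{1.1}$$

Schneider and Willsky [10] approximate the diagonal of (1.1) by estimating $x$ from $k$ linear functionals of $y$ that span a Krylov subspace. The resulting variances are never too small, and one would like their excess to be close to the least that any $k$ functionals can achieve.

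Two observations in [10] motivate this paper. The first is that the variances converge more slowly at unmeasured locations than at measured ones. The second concerns a preconditioner $C\Lambda_pC^T$, where $\Lambda_p$ has the eigenvectors of $\Lambda_x$ and geometrically decaying eigenvalues. It is designed to spread the spectrum, which is the opposite of the usual aim. In an experiment with a stationary field measured on half of a torus, it brought a block form of the algorithm close to the optimum. The authors state that they have no theoretical results about it. The difficulty is that $C\Lambda_pC^T$ does not commute with $\Lambda_y$, so it changes the directions that the iteration finds as well as the speed at which it finds them.

We ask whether a preconditioner of this form can make $k$ iterations as good as the best $k$ functionals, and how fast its eigenvalues should decay. For isotropic power-law fields measured on a region, and with bounded random factors in the eigenvalues, there is a sharp threshold. Decay like $\exp(-bj^\beta)$ is asymptotically optimal, with constant one, exactly when $\beta<1/d$. When the noise is not too small, the same preconditioners remove the slow convergence at unmeasured locations.

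Krylov approximations of error variances are now common in Gaussian process regression [8, 14]. Stankewitz and Szabó [13] prove statistical contraction rates for them, and Li [5] reports numerically that a Krylov approximation of the posterior covariance lags slightly behind one based on eigenvectors. Spantini et al. [12] characterize optimal low-rank covariance updates through generalized eigenproblems. These works do not show that $k$ iterations can match the optimum of rank $k$.

The closest convergence results concern low-rank approximation. A Gaussian sketch with $k$ columns comes within a factor $1+n/(k-n-1)$ of the best squared Frobenius error of rank $n$ [3]. For a power-law spectrum, this bound exceeds the optimum of rank $k$ by a constant factor. Meyer, Musco, and Musco [6] show that single-vector Krylov iteration nearly attains the optimum of rank $n$ in a number of steps proportional to $n$ times the logarithm of an inverse eigenvalue gap, plus a logarithmic term. They also create gaps by an additive random perturbation, using an estimate of Minami [7]. Chen et al. [1] extend such bounds to all block sizes.

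We borrow the idea of creating gaps at random, but place the randomness in the preconditioner, so that the estimation problem is unchanged. We then allow only slightly more than $n$ iterations and accept an error that is too large by a polynomial factor. The rapid decay of $\Lambda_p$ absorbs this factor, which is how both the logarithm and the constant disappear. Unlike the methods of [1, 3, 6], this approach needs the eigenvectors of the prior. For stationary fields on a torus they are applied by the fast Fourier transform.

Section 2 describes the algorithm. The convergence results are stated in section 3 and proved in section 4. Section 5 gives examples, including a lower bound for the unpreconditioned algorithm.

## 2. The preconditioned estimation algorithm.

Write $\Lambda_x=\sum_j\lambda_jv_jv_j^T$, with orthonormal $v_j$ and $\lambda_1\ge\cdots\ge\lambda_l\ge0$. Let $U_K$ be the orthogonal projection onto the span of $v_1,\dots,v_K$. The eigenvalues of $\Lambda_z$ are $\lambda_{z,1}\ge\lambda_{z,2}\ge\cdots$, the $i$th largest singular value of a matrix is $\operatorname{sv}_i(\cdot)$, and

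$$f(t)=\frac{t^2}{t+\sigma^2}.$$

Suppose $x$ is estimated from the functionals $v^Ty$ with $v$ in a subspace $\mathcal V$. Let $D_x(\mathcal V)$ be the amount by which the sum of the resulting error variances exceeds $\operatorname{tr}\Lambda_{e_x}$, and define $D_z(\mathcal V)$ in the same way for $z$. If $\Pi$ is the orthogonal projection onto $\Lambda_y^{1/2}\mathcal V$, then

$$D_x(\mathcal V)=\|(I-\Pi)\Lambda_y^{-1/2}C\Lambda_x\|_F^2,\qquad D_z(\mathcal V)=\operatorname{tr}\big((I-\Pi)f(\Lambda_z)\big). \tag{2.1}$$

Note that $D_z\le D_x\le\operatorname{tr}\Lambda_x$. Let $D_x^*(k)$ and $D_z^*(k)$ be the minima over all subspaces of dimension at most $k$. By Ky Fan's maximum principle,

$$D_z^*(k)=\sum_{i>k}f(\lambda_{z,i}). \tag{2.2}$$

Given weights $1\ge\rho_1\ge\rho_2\ge\cdots>0$, the preconditioner is

$$M=C\Lambda_pC^T,\qquad \Lambda_p=\sum_je^{\xi_j}\rho_jv_jv_j^T, \tag{2.3}$$

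where the $\xi_j$ are independent and uniform on $[0,1]$. The proposal in [10] has geometric weights and no random factors. Section 5 shows that, without these factors, the iteration can stall.

**Algorithm 2.1.**

1. Draw the $\xi_j$. Independently, draw a zero-mean Gaussian vector $s$ whose covariance is $\Lambda_y$ or a positive multiple of the identity.
2. Use the preconditioned Lanczos iteration of [10, section 5.1] to compute a $\Lambda_y$-orthonormal basis $p_1,p_2,\dots$ of
$$\mathcal V_k=\operatorname{span}\{Ms,(M\Lambda_y)Ms,\dots,(M\Lambda_y)^{k-1}Ms\}.$$
3. Return the variances $(\Lambda_x)_{ii}-\sum_j(\Lambda_xC^Tp_j)_i^2$.

Each iteration uses one multiplication by $\Lambda_y$ and one by $M$. All results below assume exact arithmetic.

## 3. The main convergence results.

The first result holds for every problem of the form described in section 1. It bounds the excess in terms of the prior modes beyond an index $K$. The number of iterations needed is governed by the numerical rank of $CU_J$, for a somewhat larger index $J$.

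**Theorem 3.1.** *Let $1\le n\le J\le l$, $k>n$, $1\le K<l$, and $0<\delta<1$. Let $\kappa$ be the condition number of $\Lambda_y$, and set*

$$\varepsilon=\sum_{j>J}\rho_j+\sum_{i>n}\operatorname{sv}_i(CU_J)^2,\qquad Q=\frac{48\kappa J^3}{\delta},\qquad \eta=\Big(\frac{\varepsilon}{\rho_K}\,Q^{3k/(k-n)}\Big)^{1/2}. \tag{3.1}$$

*Write $\hat\lambda=\lambda_{K+1}+\lambda_1\eta$. With probability at least $1-\delta$, Algorithm 2.1 satisfies*

$$D_z(\mathcal V_k)\le\sum_{j>K}f(\lambda_j)\|Cv_j\|^2+\sqrt K\,\lambda_1\eta \tag{3.2}$$

*and*

$$D_x(\mathcal V_k)\le\frac{\sigma^2+\hat\lambda}{\sigma^4}\Bigg[\Big(\sum_{j>K}\lambda_j^2\|Cv_j\|^2\Big)^{1/2}+\lambda_1\eta+\frac{\hat\lambda\sqrt{\operatorname{tr}\Lambda_x}}{\sigma}\Bigg]^2. \tag{3.3}$$

The bounds involve no eigenvalue gaps and have no explicit dependence on $l$ or $m$. In contrast, [10, Theorem 4.1] assumes uniformly separated eigenvalues, and its bound for $x$ involves first powers of the small eigenvalues of $\Lambda_z$. The small eigenvalues in (3.3) are squared.

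The remaining results concern a sequence of problems indexed by $k\to\infty$. An index is *of order $k$* if its ratio to $k$ stays bounded away from zero and infinity. The constants and the region in the following list do not depend on $k$.

*Assumptions.*

1. The weights are $\rho_j=\exp(-bj^\beta)$, with $b>0$ and $0<\beta\le1$.
2. The dimension satisfies $l/k\to\infty$. There are $\alpha>1$ and $c_0,\bar c>0$ such that $\lambda_j\le\bar cj^{-\alpha}$ for all $j$, and $j^\alpha\lambda_j\to c_0$ whenever $j$ is of order $k$.
3. The noise variance satisfies $k^{-a}\le\sigma^2\le a$ for some $a\ge1$.
4. The vector $x$ is a field on the uniform grid of $l=N^d$ points in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The $v_j$ are the real Fourier modes, ordered by the Euclidean length of their frequencies, with the sine and cosine of each frequency adjacent.
5. The matrix $C$ restricts a field to the grid points in a region $\Omega$. The region is the closure of an open set, its boundary has measure zero, and it occupies a fraction $\theta\in(0,1)$ of the torus.

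On grids with $l/k\to\infty$, Assumptions 2 and 4 hold for any stationary field whose power spectral density is a nonincreasing function of $|\omega|$ asymptotic to a multiple of $|\omega|^{-\alpha d}$. Matérn fields are examples. Define

$$\Phi(t)=\int_t^\infty f(c_0u^{-\alpha})\,du.$$

For fixed $\sigma$, one has $\Phi(t)\sim c_0^2t^{1-2\alpha}/((2\alpha-1)\sigma^2)$.

**Theorem 3.2.** *Under Assumptions 1–3, for arbitrary eigenvectors $v_j$ and arbitrary matrices with $\|C\|\le1$,*

$$\mathrm E[D_z(\mathcal V_k)]\le(1+o(1))\Phi(k).$$

*If $k\sigma^2\to\infty$, the same bound holds for $\mathrm E[D_x(\mathcal V_k)]$. For $C=I$, one has $D_x^*(k)=D_z^*(k)\sim\Phi(k)$.*

Thus every exponent $\beta$ gives the best possible worst-case bound over measurement matrices, including the constant. The main theorem determines which exponents also adapt to a given region.

**Theorem 3.3.** *Under Assumptions 1–5, the following hold.*

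(a) *The optimum satisfies $D_z^*(k)\sim\theta\,\Phi(k/\theta)$.*

(b) *If $\beta<1/d$, then*
$$\lim_{k\to\infty}\frac{\mathrm E[D_z(\mathcal V_k)]}{D_z^*(k)}=1.$$

(c) *If $\beta\ge1/d$, then*
$$1<\liminf_{k\to\infty}\frac{\mathrm E[D_z(\mathcal V_k)]}{D_z^*(k)}\le\limsup_{k\to\infty}\frac{\mathrm E[D_z(\mathcal V_k)]}{D_z^*(k)}\le\theta^{1-2\alpha}.$$

*If $k\sigma^2\to\infty$, all three statements also hold with $D_x,D_x^*$ in place of $D_z,D_z^*$.*

The matrix $\Lambda_p$ in part (b) does not depend on the region, the noise level, the exponent $\alpha$, or the number of iterations. A single starting vector suffices, even when $\Lambda_y$ has repeated eigenvalues.

The threshold has a simple meaning. As a function of frequency, the weights decay like $\exp(-c|\omega|^{\beta d})$, so $\beta=1/d$ is where the kernel of $\Lambda_p$ becomes analytic. Below the threshold, the iteration captures the band-limited functions concentrated in $\Omega$, at an asymptotic cost of one iteration each. At or above it, the iteration also captures band-limited functions that are exponentially large outside $\Omega$ and oscillate rapidly just inside its boundary. These carry little signal but use a fixed fraction of the iterations.

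## 4. Convergence analysis.

The proofs proceed in several steps. We first show that the random factors separate the eigenvalues, and deduce that $\mathcal V_k$ nearly contains the vectors $Cv_1,\dots,Cv_K$. This gives Theorems 3.1 and 3.2. We then count the band-limited functions concentrated in a region and use the count to prove both halves of Theorem 3.3.

### 4.1. Separation of the eigenvalues.

The following is a multiplicative form of Minami's estimate [7]. Its proof adapts the resampling argument of Combes, Germinet, and Klein [2].

**Proposition 4.1.** *Let $a_1,\dots,a_J$ be arbitrary vectors, and let $0<\gamma\le1$. With probability at least $1-4J^3\gamma$, the ordered eigenvalues of $\sum_{j\le J}e^{\xi_j}a_ja_j^T$ satisfy $\tilde\nu_{i+1}\le e^{-\gamma}\tilde\nu_i$ for all $i$.*

*Proof.* The rank of the matrix is at most $J$ and does not depend on $\xi$. Let $t_i(\xi)$ be the logarithms of its positive eigenvalues. Each $t_i$ is nondecreasing in each $\xi_j$, and adding a constant to all the $\xi_j$ adds the same constant to $t_i$. Hence $t_i$ is Lipschitz, and almost everywhere $\partial_jt_i\ge0$ and $\sum_j\partial_jt_i=1$.

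Let $X$ be the number of the $t_i$ in an interval $\mathcal I$. Almost surely,

$$X=\sum_jX_j,\qquad X_j=\sum_i1_{\mathcal I}(t_i)\,\partial_jt_i\ge0.$$

Let $\xi_j$ run from $0$ to $1$ with the other variables fixed. This is a positive rank-one change, so by interlacing the $t_i$ sweep out intervals with disjoint interiors. Therefore $\int_0^1X_j\,d\xi_j\le|\mathcal I|$, and $\mathrm E[X]\le J|\mathcal I|$.

Let $X^{(j)}$ be the count obtained when $\xi_j$ is replaced by an independent copy. It does not depend on $\xi_j$, and interlacing gives $X-1\le X^{(j)}$. Integrating first over $\xi_j$ in the $j$th term, we obtain

$$\mathrm E[X(X-1)]\le\sum_j\mathrm E[X_jX^{(j)}]\le J|\mathcal I|\,\mathrm E[X]\le(J|\mathcal I|)^2.$$

Thus $\mathrm P\{X\ge2\}\le(J|\mathcal I|)^2/2$.

Finally, $t_{i+1}(\xi)\in t_{i+1}(0)+[0,1]$. If $t_i-t_{i+1}\le\gamma$, both numbers lie in $t_{i+1}(0)+[p\gamma,(p+2)\gamma]$ for some integer $0\le p\le1/\gamma$. There are at most $2J/\gamma$ such intervals in all. Each contains two of the $t_i$ with probability at most $2J^2\gamma^2$. □

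### 4.2. Capture of the leading prior modes.

Let $P$ be the orthogonal projection onto $\mathcal V_k$, and write $P^\perp=I-P$. The next proof uses polynomials that vanish at the competing eigenvalues, as in Saad's analysis of the Lanczos method [9].

**Proposition 4.2.** *In the setting of Theorem 3.1, $\|P^\perp CU_K\|_F\le\eta$ with probability at least $1-\delta$.*

*Proof.* Scaling $\Lambda_y$ or $s$ does not change $\mathcal V_k$. We may therefore assume that $\|\Lambda_y\|=1$ and that $g=\Lambda_y^{-1/2}s$ has covariance between $\kappa^{-1}I$ and $I$. Put $a_j=\rho_j^{1/2}\Lambda_y^{1/2}Cv_j$. Then

$$A=\Lambda_y^{1/2}M\Lambda_y^{1/2}=\sum_je^{\xi_j}a_ja_j^T,\qquad \Lambda_y^{1/2}\mathcal V_k=\operatorname{span}\{Ag,\dots,A^kg\}.$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $A$, let $e_i$ be corresponding orthonormal eigenvectors, and put $g_i=e_i^Tg$. Eigenvalue indices beyond $m$ are omitted throughout.

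Let $A_J$ be the part of the sum with $j\le J$. Its $i$th eigenvalue is at most $e\operatorname{sv}_i(CU_J)^2$, and $\operatorname{tr}(A-A_J)\le e\sum_{j>J}\rho_j$. Since $A-A_J$ is positive semidefinite,

$$\|A-A_J\|\le e\varepsilon,\qquad \sum_{i>n}\nu_i\le e\varepsilon. \tag{4.1}$$

Set $\tau=e\varepsilon Q^{2k/(k-n)}$, and call an index $i$ *leading* if $\nu_i>\tau$. By (4.1), every leading index is at most $n$.

Apply Proposition 4.1 to $A_J$ with $\gamma=\delta/(12J^3)\ge4/Q$. Except with probability $\delta/3$, every leading index satisfies

$$\nu_{i+1}\le e^{-\gamma}\nu_i+e\varepsilon\le(1-\gamma/2+1/Q)\nu_i\le(1-1/Q)\nu_i.$$

On this event, $|\nu_i-\nu_j|\ge\max(\nu_i,\nu_j)/Q$ whenever $i$ is leading and $j\ne i$.

For a leading index $i$, define

$$q_i(t)=\Big(\frac t{\nu_i}\Big)^{k-n+1}\prod_{j\le n,\ j\ne i}\frac{t-\nu_j}{\nu_i-\nu_j}.$$

This polynomial has degree at most $k$ and no constant term, so $q_i(A)g\in\Lambda_y^{1/2}\mathcal V_k$. Moreover,

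$$q_i(A)g=g_ie_i+\sum_{j>n}q_i(\nu_j)g_je_j.$$

At an eigenvalue $t$ with index greater than $n$, each factor of the product has modulus at most $Q$, and $t/\nu_i\le Q^{-2k/(k-n)}$. Hence $|q_i(t)|\le Q^{n-1-2k}t/\nu_i\le Q^{-4}t/\nu_i$. It follows that

$$\nu_i\|(I-\Pi)e_i\|^2\le Q^{-8}g_i^{-2}\sum_{j>n}\nu_jg_j^2. \tag{4.2}$$

Given $\xi$, each $g_i$ is Gaussian with variance in $[\kappa^{-1},1]$. By (4.1) and Markov's inequality, the sum in (4.2) is at most $3e\varepsilon/\delta$, except with probability $\delta/3$. Also, $\mathrm P\{|g_i|\le u\mid\xi\}\le u\sqrt\kappa$. Thus $g_i^2\ge\delta^2/(9n^2\kappa)$ for all leading $i$, except with probability $\delta/3$.

Outside the three exceptional events, the sum of (4.2) over the leading indices is at most $27e\varepsilon n^3\kappa\delta^{-3}Q^{-8}\le e\varepsilon$. The other eigenvalues sum to at most $n\tau+e\varepsilon$. Therefore $\operatorname{tr}((I-\Pi)A)\le2n\tau$.

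On the other hand, $\Lambda_y\succeq\kappa^{-1}I$ gives

$$\operatorname{tr}((I-\Pi)A)\ge\sum_{j\le K}\rho_j\min_{v\in\mathcal V_k}\|\Lambda_y^{1/2}(Cv_j-v)\|^2\ge\frac{\rho_K}{\kappa}\|P^\perp CU_K\|_F^2.$$

The result follows because $2en\kappa\le Q\le Q^{k/(k-n)}$. □

### 4.3. Proofs of Theorems 3.1 and 3.2.

*Proof of Theorem 3.1.* Assume the event of Proposition 4.2.

Consider $x$ first, and let $H=\Lambda_y^{-1}C\Lambda_x$. By (2.1), $D_x(\mathcal V_k)$ is the minimum of $\|\Lambda_y^{1/2}(H-X)\|_F^2$ over matrices $X$ with columns in $\mathcal V_k$. The choice $X=PH$ gives

$$D_x(\mathcal V_k)\le\|P^\perp\Lambda_yP^\perp\|\,\|P^\perp H\|_F^2. \tag{4.3}$$

Put $Y=P^\perp C\Lambda_x$. Splitting $\Lambda_x$ at index $K$ shows that

$$\|Y\|\le\hat\lambda,\qquad \|Y\|_F\le\Big(\sum_{j>K}\lambda_j^2\|Cv_j\|^2\Big)^{1/2}+\lambda_1\eta.$$

The first factor in (4.3) is at most $\sigma^2+\|Y\|$. For the second, the equation $\Lambda_yH=C\Lambda_x$ implies

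$$\sigma^2P^\perp H=Y-YC^TH.$$

Since $\sigma^2\|H\|_F^2\le\operatorname{tr}(H^T\Lambda_yH)\le\operatorname{tr}\Lambda_x$, the bound (3.3) follows.

For $z$, the same choice with $H=\Lambda_y^{-1}\Lambda_z$ gives

$$D_z(\mathcal V_k)\le\operatorname{tr}\big(P^\perp\Lambda_yP^\perp\,\psi(\Lambda_z^2)\big),\qquad \psi(t)=\frac{t}{(\sqrt t+\sigma^2)^2}.$$

The function $\psi$ is concave, because $\psi'(t)=\sigma^2(\sqrt t+\sigma^2)^{-3}$. Let $S=(P^\perp\Lambda_z^2P^\perp)^{1/2}$. Since $(P^\perp\Lambda_zP^\perp)^2\preceq S^2$ and the square root is operator monotone, $P^\perp\Lambda_yP^\perp\preceq S+\sigma^2P^\perp$.

Choose an orthonormal basis $w_i$ of $\mathcal V_k^\perp$ with $Sw_i=\mu_iw_i$. Then $w_i^T\Lambda_z^2w_i=\mu_i^2$, and Jensen's inequality yields

$$D_z(\mathcal V_k)\le\sum_i(\mu_i+\sigma^2)\psi(\mu_i^2)=\sum_if\big(\operatorname{sv}_i(P^\perp\Lambda_z)\big). \tag{4.4}$$

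Let $Z=C\Lambda_x(I-U_K)C^T$. The difference $P^\perp\Lambda_z-P^\perp Z$ has rank at most $K$ and Frobenius norm at most $\lambda_1\eta$. Its nuclear norm is therefore at most $\sqrt K\lambda_1\eta$. By Mirsky's inequality, this norm bounds the sum of the absolute differences between corresponding singular values. Since $0\le f'\le1$, the right-hand side of (4.4) is at most $\operatorname{tr}f(Z)+\sqrt K\lambda_1\eta$.

Finally, $f$ is convex, $f(0)=0$, and $\|C\|\le1$. For each unit eigenvector $u$ of $Z$, therefore,

$$f(u^TZu)\le\sum_{j>K}f(\lambda_j)(u^TCv_j)^2.$$

Summing over an eigenbasis proves (3.2). □

For the asymptotic results, call a quantity *negligible* if it is $O(k^{-p})$ for every fixed $p$. For $T\ge1$, one has $Tf(t)\le f(Tt)\le T^2f(t)$. Hence, uniformly in $\sigma$,

$$T^{1-2\alpha}\le\frac{\Phi(Tt)}{\Phi(t)}\le T^{1-\alpha},\qquad \frac1{2\alpha-1}\le\frac{\Phi(t)}{tf(c_0t^{-\alpha})}\le\frac1{\alpha-1}. \tag{4.5}$$

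Under Assumptions 2 and 3, $\operatorname{tr}\Lambda_x$ is bounded, and $\kappa$ and $1/\Phi(k)$ are bounded by powers of $k$. Also, for $K$ of order $k$,

$$\sum_{j>K}f(\lambda_j)\sim\Phi(K). \tag{4.6}$$

Indeed, the terms with $j\le TK$ can be compared with the integral, and the rest contribute $O(T^{1-\alpha}\Phi(K))$ for arbitrarily large fixed $T$.

**Proposition 4.3.** *Suppose Assumptions 1–3 hold. Let $K$ and $J$ be of order $k$, and let $1\le n\le J$. Suppose that $K/J$ and $n/k$ are bounded above by a constant less than one, and that*

$$\sum_{i>n}\operatorname{sv}_i(CU_J)^2\le\rho_J. \tag{4.7}$$

*If $\delta$ is a fixed negative power of $k$, then $\eta\le\exp(-c_1k^\beta)$ for some $c_1>0$ and all large $k$. Moreover,*

$$\mathrm E[D_z(\mathcal V_k)]\le\sum_{j>K}f(\lambda_j)\|Cv_j\|^2+o(\Phi(k)). \tag{4.8}$$

*If $k\sigma^2\to\infty$, the same bound holds for $\mathrm E[D_x(\mathcal V_k)]$.*

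*Proof.* Comparison with an integral gives $\varepsilon=O(J\rho_J)$. The factor $Q^{3k/(k-n)}$ is bounded by a power of $k$. The ratio $\rho_J/\rho_K=\exp(-b(J^\beta-K^\beta))$ is exponentially small in $k^\beta$, which proves the bound on $\eta$.

Choose the power in $\delta$ so that $\delta=o(\Phi(k))$. The exceptional event in Theorem 3.1 then contributes $o(\Phi(k))$ to both expectations, and (3.2) gives (4.8).

If $k\sigma^2\to\infty$, then $\hat\lambda/\sigma^2\to0$. Hence $\lambda_j^2/\sigma^2\le(1+o(1))f(\lambda_j)$ uniformly for $j>K$. By (4.5),

$$\hat\lambda^2\sigma^{-4}\operatorname{tr}\Lambda_x=O\big(\Phi(k)/(k\sigma^2)\big)=o(\Phi(k)).$$

The sum in (4.8) is $O(\Phi(k))$, so expanding the square in (3.3) gives the claim for $x$. □

*Proof of Theorem 3.2.* Fix a small $\gamma>0$, and take $n=J=\lfloor(1-\gamma)k\rfloor$ and $K=\lfloor(1-2\gamma)k\rfloor$. The left-hand side of (4.7) vanishes. By (4.5), (4.6), and $\|Cv_j\|\le1$, the right-hand side of (4.8) is at most

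$$\big((1-2\gamma)^{1-2\alpha}+o(1)\big)\Phi(k).$$

Now let $\gamma\to0$. The statement for $C=I$ follows from (2.2) and (4.6). □

### 4.4. Concentration of band-limited functions.

Assumptions 2–5 are in force for the rest of section 4. Measure on $\mathbb T^d$ is normalized to have total mass one. Functions are identified with their values on the grid, and their norms are Euclidean. Let $R_j$ be the length of the frequency of $v_j$. For $j$ of order $k$, $R_j$ is asymptotic to a constant times $j^{1/d}$, and $R_j=o(N)$.

The next result belongs to the theory of concentration operators of Landau [4] and Slepian [11]. We give a short proof of the form needed here, which has exponentially small leakage and is uniform in the grid size.

**Proposition 4.4.** *Fix a nonempty closed set $\Sigma\subset\mathbb T^d$ and $\gamma>0$. Let $J$ be of order $k$. For some $c>0$ and all large $k$, the range of $U_J$ has a subspace of dimension at least $(1-|\Sigma|-\gamma)J$ on which*

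$$\|1_\Sigma g\|\le\exp(-cJ^{1/d})\|g\|.$$

*Proof.* Fix a small $\gamma'>0$. There is a real trigonometric polynomial $w$ such that

$$0\le w\le1,\qquad w\le\tfrac14\ \text{on }\Sigma,\qquad \int(2w^2-w)\ge1-|\Sigma|-\gamma'.$$

One can take a Fejér mean of high order of $\min\{1,\operatorname{dist}(\cdot,\Sigma)/r\}$, with $r$ small. Let $R_w\ge1$ bound the lengths of its frequencies.

Let $W$ be the compression of multiplication by $w$ to the real trigonometric polynomials with frequencies $|\omega|\le(1-\gamma')R_J$. This space has dimension $J'\sim(1-\gamma')^dJ$. Since $R_J=o(N)$, there is no aliasing, and $W$ has entries $\hat w(\omega-\omega')$ in the basis of complex exponentials. As $w$ is fixed,

$$\operatorname{tr}W=J'\int w,\qquad \operatorname{tr}W^2=J'\Big(\int w^2+o(1)\Big).$$

On $[0,1]$, the function $2t^2-t$ is at most the indicator of $t>1/2$. The eigenvectors of $W$ with eigenvalues above $1/2$ thus span a space $\mathcal H$ of dimension at least $(1-|\Sigma|-\gamma'-o(1))J'$. This is at least $(1-|\Sigma|-\gamma)J$ if $\gamma'$ is small enough.

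Put $q=\lfloor\gamma'R_J/(2R_w)\rfloor$. For a unit vector $g\in\mathcal H$, all frequencies of $w^qg$ are shorter than $R_J$, so $w^qg$ lies in the range of $U_J$. Jensen's inequality and the bound on $\Sigma$ give

$$\|w^qg\|^2\ge\Big(\sum_tw(t)g(t)^2\Big)^{2q}\ge2^{-2q},\qquad \|1_\Sigma w^qg\|^2\le4^{-2q}.$$

Hence $w^q\mathcal H$ has the same dimension as $\mathcal H$, and its leakage into $\Sigma$ is at most $2^{-q}$. □

Take $\Sigma=\Omega$. For each fixed $\gamma>0$, the minimax principle gives a constant $c>0$ with

$$\operatorname{sv}_i(CU_J)\le\exp(-cJ^{1/d})\qquad\text{for }i>(\theta+\gamma)J. \tag{4.9}$$

The squares of a normalized sine and cosine of the same frequency add to $2/l$ at every grid point, and an unpaired mode has square $1/l$. Thus every partial sum $\sum_{j\le J}\|Cv_j\|^2$ is within one of $Jm/l$. Assumption 5 gives $m/l\to\theta$. Summation by parts and (4.6) now show that, for $J$ and $K$ of order $k$,

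$$\|CU_J\|_F^2\sim\theta J,\qquad \sum_{j>K}f(\lambda_j)\|Cv_j\|^2\sim\theta\Phi(K). \tag{4.10}$$

We also need a lower bound on the eigenvalues of $\Lambda_z$. It is a discrete form of one half of Widom's asymptotic formula [15]. Fix a small $\gamma$ and use (4.9) with $\gamma^3$ in place of $\gamma$. Together with (4.10), this gives

$$\sum_{i\le(\theta+\gamma^3)J}\big(1-\operatorname{sv}_i(CU_J)^2\big)\le2\gamma^3J$$

for large $k$. The terms are nonnegative, so at most $2\gamma^2J$ of them exceed $\gamma$. Hence at least $(\theta-\gamma)J$ squared singular values are at least $1-\gamma$. Since $\Lambda_z\succeq\lambda_JCU_JC^T$ and $\gamma$ is arbitrary,

$$\lambda_{z,i}\ge(1-o(1))\,c_0(i/\theta)^{-\alpha}\qquad\text{for }i\text{ of order }k. \tag{4.11}$$

### 4.5. Proof of Theorem 3.3(a) and (b).

Insert (4.11) in (2.2) for $k<i\le Tk$, use (4.5), and then let $T\to\infty$. This gives

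$$D_x^*(k)\ge D_z^*(k)\ge(1-o(1))\,\theta\Phi(k/\theta). \tag{4.12}$$

Now let $\beta<1/d$. Fix a small $\gamma>0$, and choose

$$K=\Big\lfloor\frac{(1-3\gamma)k}{\theta}\Big\rfloor,\qquad J=\Big\lfloor\frac{(1-2\gamma)k}{\theta}\Big\rfloor,\qquad n=\min\{J,\lfloor(1-\gamma)k\rfloor\}.$$

The ratio $n/J$ tends to a limit greater than $\theta$. By (4.9), the left-hand side of (4.7) is at most $J\exp(-2cJ^{1/d})$. Because $\beta<1/d$, this is less than $\rho_J$ for large $k$. Proposition 4.3, (4.10), and (4.5) give

$$\mathrm E[D_z(\mathcal V_k)]\le\big((1-3\gamma)^{1-2\alpha}+o(1)\big)\,\theta\Phi(k/\theta).$$

The same holds for $D_x$ if $k\sigma^2\to\infty$. Letting $\gamma\to0$ and comparing with (4.12) proves (b). It also proves (a), since the optima do not depend on $\beta$. □

### 4.6. Proof of Theorem 3.3(c).

For the upper bound, use the indices from the proof of Theorem 3.2 together with (4.10). The expected excess is at most $(1+o(1))\theta\Phi(k)$, and (4.5) gives $\Phi(k)\le\theta^{1-2\alpha}\Phi(k/\theta)$.

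For the lower bound, it suffices to treat $z$, because $D_x\ge D_z$ and the two optima are asymptotically equal when $k\sigma^2\to\infty$. We construct a subspace of $\mathcal V_k$, of dimension proportional to $k$, that carries little signal.

*Step 1: choice of indices.* Take $n=J=\lfloor k/2\rfloor$, $K=\lfloor k/4\rfloor$, and $\delta=1/k$. Since $\beta\ge1/d$, Propositions 4.2 and 4.3 show that, with probability at least $1-1/k$,

$$\|P^\perp CU_K\|\le\exp(-c_1k^{1/d}). \tag{4.13}$$

Assume this event. By (4.11), there is an index $L\ge k$ of order $k$ with $\lambda_L\le\lambda_{z,k}/2$. Let $q=\lfloor c_2k^{1/d}\rfloor$, where $c_2>0$ is so small that $q<R_K/2$ for large $k$ and $6^q\exp(-c_1k^{1/d})$ is negligible. Fix a constant $G$ such that $qG\ge4R_L$ for large $k$.

*Step 2: a phase that varies rapidly near the boundary.* For a point $t^0\notin\Omega$, put

$$u(t)=\frac1d\sum_{i=1}^d\cos(t_i-t_i^0).$$

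Let $u_*$ be the maximum of $u$ on $\Omega$, attained at $t^*$. Choose $t^0$ so close to $\Omega$ that $1-2/d<u_*<1$. The critical values of $u$ are $1,1-2/d,\dots,-1$, so $\nabla u(t^*)\ne0$.

The function $w=1+u-u_*$ satisfies $-1<w\le1$ on $\Omega$, $|w|\le3$ everywhere, and $w(t^*)=1$. Interior points of $\Omega$ accumulate at $t^*$. Those near $t^*$ are not critical points, so $w<1$ there. At these points the phase $\phi=\arccos w$ has

$$|\nabla\phi|=\frac{|\nabla w|}{\sqrt{1-w^2}}\to\infty\qquad\text{as }t\to t^*.$$

There is therefore a fixed closed ball $B$ in the interior of $\Omega$ on which $\phi$ is smooth and $|\nabla\phi|\ge G$. Fix a smooth function $0\le\chi\le1$, supported inside $B$ and equal to one on a smaller open ball $B'$.

*Step 3: two oscillatory multipliers.* We claim that multiplication by $\chi\cos(q\phi)$ and by $\chi^2\cos(2q\phi)$ satisfies

$$\|U_L\,\chi\cos(q\phi)\,U_L\|+\|U_L\,\chi^2\cos(2q\phi)\,U_L\|=O(k^{-p})\quad\text{for every }p. \tag{4.14}$$

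Suppose $|\omega|\le2R_L$ or $|\omega|\ge N/2$. Since $2R_L\le qG/2$ and $q=o(N)$, the phases $\pm q\phi-\omega\cdot t$ and $\pm2q\phi-\omega\cdot t$ have gradients of length at least a constant times $q+|\omega|$ on $B$. Their higher derivatives are $O(q)$. Repeated integration by parts shows that the Fourier integrals of both multipliers at $\omega$ are $O((q+|\omega|)^{-p})$ for every $p$.

The discrete Fourier coefficient at $\omega$ is the sum of these integrals over $\omega+N\mathbb Z^d$. It is therefore negligible, uniformly for $|\omega|\le2R_L$. Such coefficients are the matrix entries of the multipliers between the $O(k)$ exponentials with $|\omega|\le R_L$. This proves (4.14).

*Step 4: the subspace.* Apply Proposition 4.4 with $\Sigma=\mathbb T^d\setminus B'$ and index $\lfloor K/3^d\rfloor$. We obtain a space $\mathcal H$ of dimension $r\ge c_3k$, with $c_3>0$. Its elements have frequencies shorter than $R_K/2$, and $\|(1-\chi)g\|$ is negligible uniformly over unit vectors $g\in\mathcal H$.

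Let $T_q$ be the Chebyshev polynomial of degree $q$. For a unit vector $g\in\mathcal H$, define

$$F=T_q(w)g,\qquad v=PCF\in\mathcal V_k,\qquad h=\chi F=\chi\cos(q\phi)g.$$

The vector $F$ lies in the range of $U_K$, and $\|F\|\le6^q$. By (4.13), $\|v-CF\|$ is negligible. Since $|T_q(w)|\le1$ on $\Omega$,

$$\|C^TCF-h\|=\|1_\Omega(1-\chi)F\|\le\|(1-\chi)g\|.$$

Thus $\|C^Tv-h\|$ is negligible. By (4.14), $\|U_Lh\|$ is negligible, and

$$\|h\|^2=\tfrac12\|\chi g\|^2+\tfrac12g^T\big(\chi^2\cos(2q\phi)\big)g=\tfrac12+o(1).$$

These estimates are uniform in $g$. Since $CC^T=I$, the linear map $g\mapsto v$ is injective. Its image is an $r$-dimensional subspace of $\mathcal V_k$ on which $\|U_LC^Tv\|/\|v\|$ is negligible.

*Step 5: the loss.* For a nonzero $v$ in this subspace, write $C^Tv=\sum_j\zeta_jv_j$. For large $k$,

$$\frac{v^T\Lambda_z^2v}{v^T\Lambda_yv}\le\frac{\sum_j\lambda_j^2\zeta_j^2}{\sum_j(\lambda_j+\sigma^2)\zeta_j^2}\le f(\lambda_L)+\frac{\lambda_1^2\|U_LC^Tv\|^2}{\sigma^2\|v\|^2}\le\frac23f(\lambda_{z,k}).$$

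The last step uses $f(\lambda_L)\le f(\lambda_{z,k})/2$ and the fact that $1/\sigma^2$ and $1/f(\lambda_{z,k})$ are bounded by powers of $k$.

The left-hand side is the Rayleigh quotient of $f(\Lambda_z)$ at $\Lambda_y^{1/2}v$. Split $\Lambda_y^{1/2}\mathcal V_k$ into the span of these vectors and its orthogonal complement, which has dimension at most $k-r$. Ky Fan's principle gives

$$\operatorname{tr}(\Pi f(\Lambda_z))\le\frac{2r}3f(\lambda_{z,k})+\sum_{i\le k-r}f(\lambda_{z,i}).$$

By (2.1) and (2.2),

$$D_z(\mathcal V_k)\ge D_z^*(k)+\frac r3f(\lambda_{z,k}).$$

By (4.5), (4.11), and part (a), the last term is at least a fixed positive multiple of $D_z^*(k)$. This holds with probability at least $1-1/k$, and $D_z(\mathcal V_k)\ge D_z^*(k)$ always. Taking expectations completes the proof. □

## 5. Examples.

Three analytical examples put the results in context.

The first shows why (2.3) contains random factors. Omit them, take $l=3$ and $\rho_1>\rho_2>\rho_3$, and let the rows of $C$ be $(v_1\cos\vartheta+v_3\sin\vartheta)^T$ and $v_2^T$. Both $M$ and $\Lambda_y$ are diagonal. The first diagonal entry of $M\Lambda_y$ exceeds the second at $\vartheta=0$ and is smaller at $\vartheta=\pi/2$. At an intermediate angle, $M\Lambda_y$ is a multiple of the identity, and the Krylov subspace never grows beyond one dimension.

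The second is the model behind [10, Figure 7.3]. It is a field on $\mathbb T^2$ with power spectral density proportional to $(1+|\omega|)^{-3}$, measured on half of the torus. On refining the grid, one has $d=2$, $\alpha=3/2$, and $\theta=1/2$. For Algorithm 2.1 with geometric weights of any fixed ratio, the expected excess is asymptotically larger than the optimum by a factor greater than one and at most four. For any $\beta<1/2$, the factor is one.

The scaling of the noise matters here. If the noise variance per pixel is held fixed relative to the variance of the field, then $\sigma^2$ is of order $1/l$ in the normalization of Assumption 2. In that case only the statements about $z$ apply, provided $l$ grows at most polynomially in $k$. The statements about $x$ apply, for instance, when $\sigma^2$ is fixed, which corresponds to white noise of fixed intensity on the region.

The third example shows that slow convergence at unmeasured locations is a real feature of the unpreconditioned algorithm. Call a random subspace *spectral* if its distribution is invariant under every orthogonal matrix that commutes with $\Lambda_y$. This includes the single-vector and block subspaces of [10] with their Gaussian starting vectors, with no preconditioner or with any function of $\Lambda_y$ as preconditioner. It also includes the span of the exact dominant eigenvectors of $\Lambda_y$, with ties resolved uniformly at random.

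**Proposition 5.1.** *Let $d=1$, $\Omega=[0,\pi]$, and $\Lambda_x=(I-\Delta)^{-2}$, where $\Delta$ is the periodic second difference quotient with spacing $2\pi/N$. Fix $\sigma$, and let $N/k\to\infty$. There is $c>0$ such that, for large $k$, every spectral subspace $\mathcal V$ of dimension at most $k$ satisfies*

$$\mathrm E[D_x(\mathcal V)]\ge ck^{-5}.$$

*Under Assumption 1, Algorithm 2.1 satisfies $\mathrm E[D_x(\mathcal V_k)]=O(k^{-7})$.*

*Proof.* Assumptions 2–5 hold with $\alpha=4$, so the last statement follows from Theorem 3.2.

Let $u_i$ be orthonormal eigenvectors of $\Lambda_z$. Invariance under the reflections $I-2u_iu_i^T$ makes $\mathrm E[\Pi]$ diagonal in this basis. Its diagonal entries $\pi_i$ lie in $[0,1]$ and sum to at most $k$. By (2.1),

$$\mathrm E[D_x(\mathcal V)]=\sum_i(1-\pi_i)\frac{\|\Lambda_xC^Tu_i\|^2}{\lambda_{z,i}+\sigma^2}\ge\frac{k}{1+\sigma^2}\min_{i\le2k}\|\Lambda_xC^Tu_i\|^2. \tag{5.1}$$

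Fix $i\le2k$, write $\lambda_{z,i}=\zeta^{-4}$, and let $F=\Lambda_xC^Tu_i$. By (4.11), $\zeta=O(k)=o(N)$. We claim that

$$\zeta^{-4}=\|CF\|=O(\|F\|/\zeta). \tag{5.2}$$

This is immediate for $\zeta\le2$, so assume $\zeta>2$. Put $G=(I-\Delta)F$ and $B=\|F\|/\sqrt N$.

Outside $\Omega$, one has $(I-\Delta)^2F=0$. On that arc, extended by two grid points at each end, $F$ is therefore a combination of $e^{\pm\mu t}$ and $te^{\pm\mu t}$, where $\mu\to1$ as $N\to\infty$. The normalized Gram matrix of these four functions has a nonsingular limit, so the coefficients are $O(B)$. Thus $F$, $G$, and their difference quotients are $O(B)$ at each of the two pairs of grid points that straddle the boundary of $\Omega$.

Inside $\Omega$, one has $(I-\Delta)G=\zeta^4F$. The functions $F_\pm=F\pm G/\zeta^2$ therefore satisfy

$$(I-\Delta)F_\pm=\pm\zeta^2F_\pm.$$

On $\Omega$, extended by one grid point at each end, $F_-$ is a combination of $e^{-\mu't}$ and $e^{-\mu'(\pi-t)}$, with $\mu'\sim\sqrt{\zeta^2+1}$. Its difference quotients at both ends are $O(B)$. These two conditions form a diagonally dominant system for the coefficients, which gives $F_-=O(B/\zeta)$ throughout.

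The function $F_+$ is a sinusoid with frequency of order $\zeta$. At the boundary, its value $F_-+2G/\zeta^2$ is $O(B/\zeta)$ and its difference quotient is $O(B)$. Its amplitude is therefore $O(B/\zeta)$. Hence $F=(F_++F_-)/2=O(B/\zeta)$ on $\Omega$, which proves (5.2).

By (5.2), $\|F\|^2$ is at least a constant times $\zeta^{-6}$, and hence at least a constant times $k^{-6}$. Substitution in (5.1) completes the proof. □

## 6. Conclusion.

A preconditioner built from the eigenvectors of the prior, with rapidly decaying and randomly perturbed weights, gives Krylov subspace estimation a convergence theory that needs no eigenvalue gaps. For isotropic power-law fields measured on a region, it makes $k$ iterations asymptotically as good as the best $k$ functionals precisely when the decay exponent is below $1/d$. When $k\sigma^2\to\infty$, this extends to unmeasured locations, where even the exact eigenvectors of $\Lambda_y$ can converge at a slower rate.

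Some limitations remain. The constants in Theorem 3.1 are large, so the analysis does not say at what $k$ the asymptotic behavior sets in. The weights span a wide range, and the effect of rounding errors has not been analyzed. Finally, optimality for a given measurement pattern has been proved only for measurements of equal quality that fill a region. For scattered measurements, Theorems 3.1 and 3.2 apply, but the ratio to the optimum is not determined.
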